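# On the consistent matching of observations to arbitrary distributions, and the failure of maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching $K$ observations to the $K$ known distributions that generated them is a basic step in many learning tasks. However, sharp conditions for labelling all but a vanishing fraction of them have only been obtained in particular random models. In this paper, we solve the problem for arbitrary distributions. First, we prove that consistent matching is possible if and only if, after a vanishing amount of probability is discarded, the pairwise Bhattacharyya affinities vanish and their matrix has spectral norm at most $1+o(1)$. Then, we prove that one linear assignment on clipped log-probabilities is consistent whenever any rule is. Finally, we show that maximum likelihood lacks this property, even for spherical Gaussians. For such classes, the nearest-centre rule is consistent whenever any rule is, whilst least-squares matching can mislabel almost every observation in an instance where the nearest-centre rule labels almost all of them correctly.

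**Keywords:** Permutation learning, planted matching, feature matching, probability of error, maximum likelihood.

## 1 Introduction

Many learning tasks provide one observation from each of $K$ classes without saying which is which. Examples are (i) feature matching [1], (ii) database alignment [2] [3], (iii) particle tracking [4], and (iv) naming the components of a mixture in semi-supervised learning [5]. The standard solution is the maximum likelihood (ML) permutation, computed with the Hungarian algorithm [6].

ML maximises the probability that every label is right. With many classes, the natural goal is weaker: the fraction of wrong labels should vanish. We call this *consistency*; it is also known as almost exact recovery. To the best of our knowledge, its limits have been determined only in homogeneous random models. Ding et al. [7] find the threshold for two regimes of independent edge weights, and point out that their formula fails in general. Kunisky and Niles-Weed [8] ask, for Gaussian point clouds, whether other algorithms can outperform ML. Schwengber and Oliveira [9] leave open a general theory of ML for dependent weights.

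For those reasons, we study when consistency is possible, and which rules attain it, with no assumption on the distributions. Our contributions are the following:

- A necessary and sufficient spectral condition for consistency (Theorem 1). It requires no symmetry among the classes, no random design and no tail condition.
- A guarantee that CLA (**C**lipped **L**inear **A**ssignment), which costs the same as ML, is consistent whenever any rule is.
- An answer for Gaussian classes with arbitrary centres. Classifying each observation by its nearest centre is always enough (Theorem 5). In contrast, the error of ML can tend to one whilst the optimal error tends to zero (Theorem 6).

Section 2 introduces the framework and states the characterisation. Section 3 reviews the literature, and Section 4 describes the matching strategies. Sufficiency is proved in Section 5 and necessity in Section 6. Section 7 deals with Gaussian classes, Section 8 discusses what remains open, and Section 9 summarises the paper.

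## 2 General notation and framework

### 2.1 Framework

A *family* is a list of $K\ge2$ distributions $P_1,\dots,P_K$ with densities $f_1,\dots,f_K$ with respect to a common measure. A permutation $\pi$ is drawn uniformly, and we observe independent $X_r\sim P_{\pi(r)}$, $r=1,\dots,K$.

A rule knows the family and gives a class to every observation, possibly with repetitions. Its *error* is the expected fraction of mislabelled observations, and $e^*$ is the smallest error of any rule. We write
$$Y_i=X_{\pi^{-1}(i)},\qquad q_i(x)=\frac{f_i(x)}{\sum_j f_j(x)}.$$
Thus the $Y_i\sim P_i$ are independent.

Limits refer to a sequence of families along which $K$, the sample space and the distributions may change freely. A rule is *consistent* if its error tends to zero. Logarithms are natural, $h$ is the binary entropy, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the spectral norm.

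For a non-negative $K\times K$ matrix $N$ and $s>0$, let
$$Z_s(N)=\sum_M s^{K-|M|}\prod_{(i,j)\in M}N_{ij},$$
where $M$ ranges over all partial matchings of rows to columns.

### 2.2 Separability

Given measurable regions $A=(A_1,\dots,A_K)$, which may overlap, define
$$B_{ij}(A)=\int_{A_i\cap A_j}\sqrt{f_if_j}\quad(i\ne j),\qquad B_{ii}(A)=0.$$
When every $A_i$ is the whole space, we call this the *affinity matrix* of the family.

**Definition 1.** A family is *$\eta$-separable* if there are regions $A$ such that
$$\frac1K\sum_iP_i(A_i^c)\le\eta,\qquad \max_{i,j}B_{ij}(A)\le\eta,\qquad \|B(A)\|\le1+\eta .$$

**Theorem 1. (Characterisation of consistency)** *For any sequence of families, the following are equivalent:*

*(a) $e^*\to0$;*

*(b) the families are $\eta$-separable for some $\eta\to0$;*

*(c) CLA (Algorithm 1) is consistent for some choice of its clipping level.*

Clearly (c) implies (a). Theorem 2 gives (b)$\Rightarrow$(c), and Theorem 4 gives (a)$\Rightarrow$(b). Both are uniform over all families, so they also apply to random designs after conditioning on the design.

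We will use the following consequence of separability several times.

**Lemma 1.** *Let the family be $\eta$-separable with regions $A$, and $\eta\le1$. For every $u>0$,*
$$\frac1K\sum_iP_i(q_i<u)\le\eta+\sqrt{3u}.\tag{1}$$
*Given $z\in(0,1]$, call $i$* regular *if $q_i(Y_i)\ge\sqrt z$ and $Y_i\in A_j$ for every $j$ with $q_j(Y_i)\ge z$. If $\eta\le z^2$, the number $N_0$ of irregular indices satisfies $EN_0\le4z^{1/4}K$.*

*Proof.* Let $S=\sum_jf_j$. On $\{q_i<u\}$ we have $f_i\le\sqrt{uSf_i}$. By Cauchy–Schwarz,
$$\sum_iP_i(A_i\cap\{q_i<u\})\le\sqrt{uK}\Big(\int\Big(\sum_i\sqrt{f_i}\,\mathbf 1_{A_i}\Big)^2\Big)^{1/2}\le\sqrt{uK}\sqrt{K(1+\|B(A)\|)} .$$
This proves (1). Moreover,
$$\sum_i\sum_jP_i(\{q_j\ge z\}\setminus A_j)=\sum_j\int_{\{q_j\ge z\}\setminus A_j}S\le\frac{K\eta}{z}.$$
Hence $EN_0/K\le\eta+\sqrt3z^{1/4}+\eta/z\le4z^{1/4}$. □

## 3 Literature review

Earlier work can be grouped by its assumptions on the distributions (see Table 1).

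| Model | Ref. | Goal | Conclusion |
|---|---|---|---|
| Independent edge weights | [7] [10] [11] | Consistency | Sharp threshold in two regimes, attained by ML |
| Random point clouds | [2] [3] [8] [9] [13] [14] | Exact recovery and consistency | Thresholds and rates under Gaussian or regularity assumptions |
| Fixed distributions | [1] [5] [15] [16] | Mainly exact recovery | Separation rates, sample sizes and error exponents |
| Arbitrary distributions | This paper | Consistency | Exact condition, attained by CLA but not by ML |

Table 1: Summary of the theory of matching.

### 3.1 Independent edge weights

Here a perfect matching with weights drawn from $P$ is planted in a bipartite graph of mean degree $d$ with weights drawn from $Q$. Moharrami et al. [10] analyse ML for exponential weights, and Semerjian et al. [11] predict the threshold $\sqrt d\int\sqrt{dP\,dQ}=1$. Ding et al. [7], the work closest to ours, prove it in a sparse and a scaled dense regime. Their Remark 1 shows that it is wrong for Gaussian weights. Corollary 2 below gives the version that holds for all weights. Recent work on this model is discussed in [12].

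### 3.2 Random point clouds

Gaussian clouds with independent random centres are studied in [2] [3] [8] [13]. In high dimension, their transition is all-or-nothing [14]. Non-Gaussian noise is treated in [9]. The thresholds in these works rely on the randomness of the centres.

### 3.3 Fixed distributions

Collier and Dalalyan [1] obtain minimax separation rates for exact recovery with Gaussian features, attained by least squares when the variances are equal. They also raise the study of the Hamming loss. Unnikrishnan [15] and Shahi et al. [16] match long sequences to sources, the latter through pairwise Bhattacharyya distances. Dan et al. [5] bound the number of labelled examples needed to name all the components of a mixture.

### 3.4 Techniques borrowed from earlier work

We use a correlation inequality of Heilmann and Lieb [17], in a way similar to Csikvári [18]. Counting alternating paths with controlled partial sums is taken from [7]. There, the paths are closed into cycles by sprinkling independent edges. Arbitrary families have no such edges, and Lemma 5 removes the need to close the paths. The variance bound in Lemma 6 is a standard fact on reversible chains [19]. The disjoint normal prisms in Theorem 5 follow Nazarov [20].

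## 4 Matching strategies

### 4.1 Maximum likelihood

ML returns a permutation $\sigma$ that maximises $\sum_r\log f_{\sigma(r)}(X_r)$, or equivalently $\sum_r\log q_{\sigma(r)}(X_r)$. These scores are unbounded. A few very noisy observations may therefore gain enough to pay for displacing many clean ones.

### 4.2 CLA

CLA caps the influence of each observation. Such caps are common practice in tracking, where they are called gating. Our contribution is the guarantee.

> **Algorithm 1** CLA with clipping level $z\in(0,1]$
>
> - **Stage 1** Compute the scores $\log\max\{q_j(X_r),z\}$ for all $r,j$.
> - **Stage 2** Return any permutation $\sigma$ that maximises $C_z(\sigma)=\sum_r\log\max\{q_{\sigma(r)}(X_r),z\}$.

Both procedures need $K^2$ density evaluations and $O(K^3)$ further operations.

## 5 Probability of error of separable families

We use the following result [17]. In a finite bipartite graph with non-negative edge weights, draw a matching with probability proportional to the product of its weights. Then the events that two distinct vertices are unmatched are non-negatively correlated if the vertices lie on opposite sides. They are non-positively correlated if the vertices lie on the same side.

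The next lemma is quadratic in $\lambda$. This is what allows us to include the critical value $\|B\|=1$.

**Lemma 2.** *Let $B$ be symmetric and non-negative with zero diagonal. Suppose $\|B\|\le1+\lambda$ with $\lambda\in[0,1]$, and $\max B_{ij}\le s\le1$. Then*
$$\log Z_s(I+B)\le K\big(\lambda^2/2+6s^{1/3}\big).$$

*Proof.* For $\theta\in(0,1]$, draw $M$ with probability proportional to its term in $Z_s(I+\theta B)$. Let $R_i$ and $C_i$ indicate that row $i$ and column $i$ are unmatched. By symmetry they have the same mean $r_i$. Let $\rho_i=\Pr\{(i,i)\notin M\}$. Removing an edge shows that
$$\Pr\{(i,j)\in M\}=(I+\theta B)_{ij}\,E[R_iC_j]/s .$$

Given $(i,i)\notin M$, the matching is drawn from the graph without that edge. Positive correlation there gives $s(1-\rho_i)=E[R_iC_i]\ge r_i^2/\rho_i$, that is,
$$r_i^2\le s\rho_i(1-\rho_i).$$
Each $\mathrm{Cov}(R_i,C_j)$ is non-negative. Since $\sum_jC_j=\sum_jR_j$,
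$$\sum_j\mathrm{Cov}(R_i,C_j)=\sum_j\mathrm{Cov}(R_i,R_j)\le\mathrm{Var}(R_i)\le r_i .$$

Let $\rho$ and $r$ be the averages of the $\rho_i$ and the $r_i$, so that $r\le\sqrt{s\rho}$. Let $Km$ be the expected number of off-diagonal edges of $M$. The last three displays and the concavity of $x(1-x)$ give
$$m\le\theta\big[(1+\lambda)\rho(1-\rho)+\sqrt{s\rho}\,\big].\tag{2}$$

Put $\kappa=\theta(1+\lambda)$. Since $\rho=m+r$, dividing by $\rho$ gives $1\le\kappa(1-\rho)+2\sqrt{s/\rho}$. Hence $\rho\le(\kappa-1)_++2\sqrt{s/\rho}$. Whether or not $\rho\ge s^{1/3}$, it follows that $\rho\le(\kappa-1)_++2s^{1/3}$. By (2),
$$\frac1K\frac{d}{d\theta}\log Z_s(I+\theta B)=\frac m\theta\le(1+\lambda)(\kappa-1)_++4s^{1/3}+\sqrt s .$$
Integrate over $\theta\in(0,1]$ and use $Z_s(I)=(1+s)^K$. □

**Theorem 2. (Upper bound of the error)** *Let the family be $\eta$-separable, with $\eta\le z^2$ and $z\in(0,1]$. Suppose that a rule returns a permutation $\hat\pi$, and that $\Delta=(C_z(\pi)-C_z(\hat\pi))_+$ satisfies $E\Delta\le\delta K$. Then its error is at most $40(z^{1/12}+\delta)^{1/2}$. In particular, the error of CLA is at most $40z^{1/24}$.*

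*Proof.* Put $\lambda=(z^{1/12}+\delta)^{1/2}$. We may assume $\lambda\le1/3$. Let $\tau(i)$ be the class given to $Y_i$, and let $w_{ij}=\max\{q_j(Y_i),z\}$. Define $a_{ii}=0$ and
$$a_{ij}=\sqrt{f_j(Y_i)/f_i(Y_i)}\;\mathbf 1\{Y_i\in A_i\cap A_j\}\qquad(i\neq j).$$
The rows of $a$ are independent, and $Ea=B(A)$.

Let $M$ consist of the pairs $(i,\tau(i))$ for which either $\tau(i)=i$, or $i$ is regular and $q_{\tau(i)}(Y_i)\ge z$. For a mislabelled $i$, the ratio $\sqrt{w_{i\tau(i)}/w_{ii}}$

- equals $a_{i\tau(i)}$ if row $i$ is matched in $M$;
- is at most $z^{1/4}$ if $i$ is regular and unmatched;
- is at most $z^{-1/2}=z^{1/4}z^{-3/4}$ if $i$ is irregular.

The product of these ratios is at least $e^{-\Delta/2}$. The number $N$ of mistakes is $K-|M|$ plus the number of off-diagonal edges of $M$. Therefore, with $s=2z^{1/4}\le1$,
$$(1+\lambda)^Ne^{-\Delta/2}z^{3N_0/4}\le Z_s(I+(1+\lambda)a).$$

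Each term on the right uses at most one entry of each row, so the right side has mean $Z_s(I+(1+\lambda)B(A))$. The matrix $(1+\lambda)B(A)$ has norm at most $1+3\lambda$ and entries at most $s$. Take logarithms and expectations. Jensen's inequality and Lemmas 1 and 2 give
$$\frac\lambda2\,\frac{EN}{K}\le\frac{9\lambda^2}2+6s^{1/3}+\frac\delta2+3z^{1/4}\log\frac1z\le20\lambda^2 .\qquad□$$

Taking $z=\sqrt\eta$ proves (b)$\Rightarrow$(c). The theorem also identifies a situation in which clipping is unnecessary.

**Corollary 1.** *Assume (b). If the losses $-\log q_I(Y_I)$, with $I$ a uniform class, are uniformly integrable along the sequence, then ML is consistent.*

*Proof.* For ML, $C_z(\hat\pi)\ge\sum_i\log q_i(Y_i)$. Hence $\Delta\le\sum_i(\log(z/q_i(Y_i)))_+$. With $z=\sqrt\eta\to0$, this gives $E\Delta/K\to0$. □

## 6 Probability of error of non-separable families

### 6.1 Reductions

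Suppose that each observation is shown with a *tag*, which is a function of the observation and its class. The result is a new family whose optimal error is no larger. *Restricting* a family to regions $A$ means tagging $Y_i$ with $i$ if $Y_i\notin A_i$, and with $0$ otherwise. The affinity matrix of the restricted family is $B(A)$. *Removing* class $i$ means taking $A_i=\emptyset$.

For an integer $D\ge2$, a family is *$D$-bounded* if every $q_i$ takes values in $\{0\}\cup[1/D,1]$. Restriction to regions $A_i\subseteq\{q_i\ge1/D\}$ gives such a family, and further restriction preserves the property.

In a $D$-bounded family with affinity matrix $B$, let $L_{ij}=f_j(Y_i)/f_i(Y_i)$. Each row of $L$ has at most $D$ non-zero entries, all in $[1/D,D]$, and sums to at most $D$. Hence, for $j\ne i$,
$$\sum_k\sqrt{L_{ik}}\le D,\qquad E\sqrt{L_{ij}}=B_{ij},\qquad \Pr\{L_{ij}>0\}\le\sqrt D\,B_{ij}.\tag{3}$$
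In particular, the row sums of $B$ are at most $D$.

**Lemma 3.** *In any family and for any $\beta>0$, one can remove at most $4e^*K/\beta^4$ classes so that all remaining affinities are at most $\beta$.*

*Proof.* Take a maximal collection of disjoint pairs of classes with affinity above $\beta$. Removing their members leaves no such pair. Now reveal $\pi$ except for the order within each pair. The orders are independent and uniform. The distributions $P_i\otimes P_j$ and $P_j\otimes P_i$ have affinity at least $\beta^2$. By Le Cam's inequality $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$, each member of a pair is mislabelled with probability at least $\beta^4/4$. □

For $\lambda\ge1$, define the *excess*
$$\mathrm{ex}_\lambda(B)=\frac1K\max_{v\in[0,1]^K}\big(v^\top Bv-\lambda|v|^2\big).$$

**Lemma 4.** *Let $B$ be symmetric and non-negative with row sums at most $D$, and let $\lambda\geq1$. There are $y_i\in[1,D]$ and $u_i\in[0,\sqrt D]$ such that $\tilde B_{ij}=B_{ij}/\sqrt{y_iy_j}$ satisfies*
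$$\|\tilde B\|\le\lambda,\qquad\tilde Bu=\lambda u,\qquad|u|^2\ge\sum_i(y_i-1)=K\,\mathrm{ex}_\lambda(B)/\lambda .$$

*Proof.* Let $v$ attain the maximum. The first-order conditions and $Bv\ge0$ give $(Bv)_i=\lambda v_i$ when $v_i<1$, and $(Bv)_i\ge\lambda$ when $v_i=1$. Put $y_i=1$ in the first case and $y_i=(Bv)_i/\lambda$ in the second. With $u_i=\sqrt{y_i}\,v_i$, everything except the norm bound follows by substitution.

All entries of $B$ between the support of $v$ and its complement vanish. On the support, $\tilde B$ has a positive eigenvector with eigenvalue $\lambda$, so its norm is $\lambda$. On the complement, $\tilde B=B$. If the norm there exceeded $\lambda$, adding to $v$ a small multiple of a non-negative top eigenvector would increase the objective. □

### 6.2 Bounded families

We bound $E\log Z_s(L)$ from above in terms of $e^*$, and from below in terms of the excess.

**Lemma 5.** *For a $D$-bounded family and $0<s\le1/4$,*
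$$\frac1KE\log Z_s(L)\le h(e^*)+e^*\log D+2h(\sqrt s)+\sqrt s\log(2D).$$

*Proof.* We build a contaminated experiment whose posterior is normalised by $Z_s$. Independently of $(\pi,Y)$, draw $k\in\{0,\dots,K\}$ with probability $p_k\propto\binom Kk(sK)^k/k!$. Since $k^2p_k=sK(K-k+1)p_{k-1}$, we have $Ek^2\le sK^2$, so $Ek\le K\sqrt s$.

Draw a uniform set $C$ of $k$ classes, and let $U=\pi^{-1}(C)$. Obtain $X'$ from $X$ by replacing the observations in positions $U$ with independent draws from $\frac1K\sum_jP_j$. Let $M^*=\{(r,\pi(r)):r\notin U\}$.

There are $K!\binom Kk/k!$ matchings of size $K-k$. Hence $\Pr\{M^*=M\}\propto(sK)^{K-|M|}$. Write $\mathbf q=(q_j(X_r))_{r,j}$ and $\mathbf q'=(q_j(X'_r))_{r,j}$. By Bayes' rule,
$$\Pr\{M^*=M\mid X'\}=\frac{s^{K-|M|}\prod_{(r,j)\in M}\mathbf q'_{rj}}{Z_s(\mathbf q')}.$$
The conditional entropy of $M^*$ is therefore
$$H(M^*\mid X')=E\Big[\log Z_s(\mathbf q')-k\log s-\sum_{i\notin C}\log q_i(Y_i)\Big].\tag{4}$$

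Each of $C$ and $U$ has entropy at most $Kh(\sqrt s)$. Given both sets, the observations in positions $U$ are independent of $M^*$ and the other observations, in $X$ as well as in $X'$. Thus $H(M^*\mid X',C,U)=H(M^*\mid X,C,U)\le H(\pi\mid X)$. Given $X$, each $\pi(r)$ has at most $D$ possible values. Subadditivity and Fano's inequality yield
$$H(M^*\mid X')\le K\big[2h(\sqrt s)+h(e^*)+e^*\log D\big].\tag{5}$$

The matrices $\mathbf q$ and $\mathbf q'$ agree outside the rows $U$, and each row sums to one. Grouping matchings by their edges outside these rows gives $Z_s(\mathbf q)\le(1+1/s)^kZ_s(\mathbf q')$. Also $Z_s(L)\le Z_s(\mathbf q)/\prod_iq_i(Y_i)$, because $q_i\le1$. By (4),
$$E\log Z_s(L)\le H(M^*\mid X')+E\Big[k\log(1+s)-\sum_{i\in C}\log q_i(Y_i)\Big].$$
The last expectation is at most $K\sqrt s\log(2D)$. Now apply (5). □

**Lemma 6.** *Fix $D\ge2$ and $\varepsilon\in(0,1]$, and let $\lambda=1+\varepsilon/2$. For every sufficiently large integer $\ell$ there is $\beta>0$ with the following property. Every $D$-bounded family with $\mathrm{ex}_1(B)\ge\varepsilon$ and $\max B_{ij}\le\beta$ satisfies*
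$$\frac1KE\log Z_s(L)\ge\frac{\varepsilon}{24\Theta},\qquad\text{where }s=\lambda^{-\ell},\quad\Theta=(\ell+1)^3D^2e^W,\quad W=\ell^{3/4}.$$

*Proof.* Apply Lemma 4. Since $\mathrm{ex}_\lambda(B)\ge\varepsilon/2$, we have $|u|^2\ge\varepsilon K/3$.

Draw an edge $i\to j$ when $j\ne i$ and $L_{ij}>0$. For $j\neq i$ let $a_{ij}=\sqrt{L_{ij}/(y_iy_j)}$, so that $Ea_{ij}=\tilde B_{ij}$. Give a directed path $\gamma=(i_0,\dots,i_\ell)$ of distinct vertices the weight
$$\omega(\gamma)=u_{i_0}u_{i_\ell}\prod_{t=1}^{\ell}a_{i_{t-1}i_t}.$$
Call $\gamma$ *balanced* if $|\sum_{t\le r}\log L_{i_{t-1}i_t}|\le W$ for all $r\le\ell$. Call a vertex *clean* if no two different directed walks from it, of lengths between $0$ and $2\ell$, have the same endpoint. Let $\Gamma$ be the set of balanced paths that start at clean vertices. Put $m_0=\lambda^\ell|u|^2$.

*Step 1: the weight of $\Gamma$.* Consider the following Markov chain. It starts at $i$ with probability $u_i^2/|u|^2$. From $i$, it draws a state $j\ne i$ and a mark $x$ with density
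$$\frac{u_j\sqrt{f_i(x)f_j(x)}}{\lambda u_i\sqrt{y_iy_j}},$$
and records the increment $\xi=\log(f_j(x)/f_i(x))$. The density has total mass one because $\tilde Bu=\lambda u$. The factors $u_j/u_i$ telescope. Hence the expected weight of the balanced paths is $m_0$ times the probability that $\ell$ steps visit distinct states and keep all partial sums of the increments in $[-W,W]$.

The joint law of $(i,j,x)$ is symmetric in $i$ and $j$. So the chain is stationary and reversible, and $\xi$ changes sign under reversal. Let $T$ be its transition operator, a self-adjoint contraction on $L^2$ of the stationary law, and let $\phi(i)=E[\xi_1\mid i_0=i]$. Then
$$E[\xi_t\xi_{t+1+k}]=-\langle\phi,T^k\phi\rangle .$$
Every sum $\sum_{k=0}^nx^k$ is non-negative on $[-1,1]$. Summing over $k$ for each $t$ therefore gives $E(\xi_1+\dots+\xi_r)^2\le r\log^2D$.

Apply Chebyshev's inequality at the multiples of $\lceil\ell^{2/3}\rceil$. With probability at least $1-4\ell^{-1/6}\log^2D$, all those partial sums lie in $[-W/2,W/2]$. Between them, the sum changes by at most $\lceil\ell^{2/3}\rceil\log D$, which is at most $W/2$ for large $\ell$. Thus, for large $\ell$, the balance condition costs at most $m_0/4$.

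Walks that repeat a state contribute at most $K\ell^2D^\ell\beta$ to $m_0$. Indeed, there are at most $\ell^2$ choices of the two times, the repeating step has weight at most $\beta$, every other step sums to at most $D$, and $u_{i_0}u_{i_\ell}\le D$.

Finally, explore the graph from a given vertex to depth $2\ell$, exposing one row at a time. At most $D^{2\ell}$ vertices are found. The vertex is clean unless a newly exposed row points to a vertex already found. By (3), this has probability at most $D^{4\ell+1/2}\beta$. The paths from any vertex have total weight at most $D^{\ell+1}$, so unclean starting points cost at most $KD^{5\ell+2}\beta$.

Since $m_0\ge\varepsilon K/3$, a small enough $\beta=\beta(D,\varepsilon,\ell)$ gives
$$E\sum_{\gamma\in\Gamma}\omega(\gamma)\ge m_0/2 .\tag{6}$$

*Step 2: intersections.* Write $\gamma\sim\gamma'$ if the paths share a vertex, allowing $\gamma=\gamma'$. Let $\gamma\sim\gamma'$ lie in $\Gamma$, and let $b,c$ be the first and last vertices of $\gamma'$ on $\gamma$. From the start of $\gamma$ one can reach $c$ along $\gamma$, or along $\gamma$ to $b$ and then along $\gamma'$. By cleanness these walks coincide. So $\gamma'$ consists of $r$ edges arriving at $b$ from outside $\gamma$, the subpath of $\gamma$ from $b$ to $c$, and $r'$ edges leaving $c$ and staying outside $\gamma$.

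Fix $\gamma$ and condition on the rows of its vertices, on the event that it is balanced. Fix $(b,c,r)$, which determines $r'$. There are at most $(\ell+1)^3$ choices. The three parts of $\gamma'$ use distinct rows, and contribute as follows:

- The first part, summed in expectation, contributes at most $(\tilde B^ru)_b\le\lambda^r\sqrt D$.
- The common part contributes at most $e^W$, by balance.
- The last part contributes at most $D^{3/2}\lambda^{r'}$. Use (3) for its first edge and $\tilde Bu=\lambda u$ for the others.

The balanced paths have expected total weight at most $m_0$. Summing over ordered pairs in $\Gamma$,
$$E\sum_{\gamma\sim\gamma'}\omega(\gamma)\omega(\gamma')\le\Theta\lambda^\ell m_0 .\tag{7}$$

*Step 3: disjoint paths.* Let $x_\gamma=\omega(\gamma)/(2\Theta\lambda^\ell)$. Let $\Xi(t)$ be the sum of $\prod_{\gamma\in\mathcal F}tx_\gamma$ over all sets $\mathcal F\subseteq\Gamma$ of vertex-disjoint paths. Under the corresponding distribution on $\mathcal F$, a path $\gamma'$ is chosen with probability at most $tx_{\gamma'}$. Therefore
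$$\frac{d}{dt}\log\Xi(t)=\sum_\gamma x_\gamma\Pr\{\text{no path of }\mathcal F\text{ meets }\gamma\}\ge\sum_\gamma x_\gamma-t\sum_{\gamma\sim\gamma'}x_\gamma x_{\gamma'} .$$
Integrating over $[0,1]$ and using (6) and (7) gives
$$E\log\Xi(1)\ge\frac{|u|^2}{8\Theta}\ge\frac{\varepsilon K}{24\Theta}.$$

Each $\mathcal F$ defines a different partial matching. It consists of the edges of the paths and the pairs $(i,i)$ for all other vertices. Its term in $Z_s(L)$ is $\prod_{\gamma\in\mathcal F}sL(\gamma)$, where $L(\gamma)$ is the product of $L$ along $\gamma$. Balance gives $\omega(\gamma)\le D\sqrt{L(\gamma)}\le De^{W/2}L(\gamma)$, so $x_\gamma\le sL(\gamma)$. Hence $\Xi(1)\le Z_s(L)$. □

**Theorem 3. (Lower bound of the error for bounded families)** *For $D\ge2$ and $\varepsilon\in(0,1]$ there is $c(D,\varepsilon)>0$ such that every $D$-bounded family with $\mathrm{ex}_1(B)\ge\varepsilon$ has $e^*\ge c(D,\varepsilon)$.*

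*Proof.* We use Lemma 6 with $\varepsilon/2$ in place of $\varepsilon$. There, $s$ decays exponentially in $\ell$, whilst $\Theta=e^{o(\ell)}$. Fix a large $\ell$ with $s\le1/4$ and
$$2h(\sqrt s)+\sqrt s\log(2D)\le\varepsilon/(96\Theta),$$
and take the corresponding $\beta$.

If $e^*\ge\varepsilon\beta^4/(16D)$, we are done. Otherwise, by Lemma 3, removing at most $\varepsilon K/(4D)$ classes makes all affinities at most $\beta$. Since the row sums are at most $D$, the excess remains at least $\varepsilon/2$. By Lemmas 5 and 6, the optimal error $e'\le e^*$ of the new family satisfies $h(e')+e'\log D\ge\varepsilon/(96\Theta)$. □

### 6.3 Arbitrary families

**Theorem 4. (Necessity of separability)** *For every $\eta\in(0,1)$ there is $c(\eta)>0$ such that every family with $e^*<c(\eta)$ is $\eta$-separable.*

*Proof.* Let $\alpha=\eta/3$, $n=1+\lceil6/\alpha\rceil$, $D=\lceil4n/\alpha\rceil$, and
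$$c(\eta)=\min\{c(2n,1),\ c(D,\alpha^2),\ \alpha\eta^4/4\}.$$

First, we claim that $\frac1K\sum_iP_i(q_i<1/D)\le\alpha$. For each $x$ and each $k\ge0$, take the classes with $2^{-k-1}\le Dq_i(x)<2^{-k}$. Split them, in index order, into groups of size $n$, leaving fewer than $n$ over. All leftover classes together have $q$-mass at most $2n/D\le\alpha/2$.

Tag each observation with the group containing its class if there is one, and with its class otherwise. The tagged family is $2n$-bounded. If the claim fails, a uniformly chosen observation is tagged with a group with probability at least $\alpha/2$. Likelihood ratios within a group are at least $1/2$. So the affinities of the tagged family sum to at least
$$K\cdot\frac\alpha2\cdot\frac{n-1}{\sqrt2}\ge2K .$$
Its excess is then at least $1$, contradicting Theorem 3.

Next, restrict the original family to $A_i=\{q_i\ge1/D\}$. Theorem 3 gives $\mathrm{ex}_1(B(A))<\alpha^2$. Apply Lemma 4 with $\lambda=1$. At most $\alpha K$ classes have $y_i>1+\alpha$, and removing them leaves a matrix of norm at most $1+\alpha$.

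Finally, by Lemma 3, removing at most $\alpha K$ further classes makes all entries at most $\eta$. The average discarded probability is at most $3\alpha=\eta$. □

This completes the proof of Theorem 1.

### 6.4 Independent edge weights

In the planted matching model, an observation is a row of $K$ independent weights. Under $P_i$, the $i$-th weight has law $P$ and the others have law $Q$. A missing edge is treated as a special weight.

**Corollary 2.** *Let $K\to\infty$, with $P$ and $Q$ depending arbitrarily on $K$. Consistency is possible if and only if there are sets $E$ with*
$$P(E)\to1\qquad\text{and}\qquad\limsup\sqrt K\int_E\sqrt{dP\,dQ}\le1 .$$

*Proof.* For $A_i=\{x:x_i\in E\}$, every off-diagonal entry of $B(A)$ equals $(\int_E\sqrt{dP\,dQ})^2$. This proves sufficiency.

Conversely, take regions $A$ as in (b), and let $\varrho=dP/dQ\in[0,\infty]$. Fix $\alpha\in(0,1)$, let $\delta=\alpha^3/200$, and suppose that $P(\varrho<\delta K)\ge\alpha$. Under $P_i$, the sum $\sum_{j\ne i}\varrho(x_j)\mathbf 1\{\varrho(x_j)<\delta K\}$ is independent of $x_i$. It has mean $m\ge\alpha K/2$ and variance at most $\delta Km$, so it exceeds $\alpha K/4$ with probability at least $1/2$. Hence $P_i(q_i<4\delta/\alpha)\ge\alpha/2$, which contradicts (1) for small $\eta$. Thus $E=\{\varrho\ge\delta K\}$ eventually has $P(E)\ge1-\alpha$.

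Let $E'=\{\delta K\le\varrho\le K/\delta\}$, and use Lemma 1 with $z=\sqrt\eta$. Eventually $z\le\delta^4$. If $i$ is regular and coordinates $i$ and $j$ of $Y_i$ lie in $E'$, then $q_j(Y_i)\ge\delta^2\sqrt z\ge z$, so $Y_i\in A_i\cap A_j$. Let $n_i$ count the coordinates $j\ne i$ of $Y_i$ that lie in $E'$. Then
$$K(K-1)\Big(\int_{E'}\sqrt{dP\,dQ}\Big)^2\le\sum_{i,j}B_{ij}(A)+\frac1\delta\sum_iE\big[n_i\mathbf 1\{i\text{ irregular}\}\big].$$
Each $n_i$ is binomial with mean at most $1/\delta$. By Cauchy–Schwarz and Lemma 1, the right side is at most $K+o(K)$. The set $E\setminus E'$ adds at most $\sqrt{\delta/K}$ to the integral. Letting $\alpha\to0$ slowly finishes the proof. □

## 7 Matching Gaussian classes

Now let $P_i=N(\mu_i,I_d)$, with arbitrary centres and dimension. ML minimises $\sum_r|X_r-\mu_{\sigma(r)}|^2$ over permutations, so it is the optimal transport from the observations to the centres. The *nearest-centre rule* classifies each observation separately.

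### 7.1 Does the one-to-one constraint help to attain consistency?

In general it does. In an unweighted planted matching with $1/2$ spurious edges per vertex on average, consistency is possible [7], although a constant fraction of the observations are ambiguous on their own. For Gaussian classes this cannot happen.

**Theorem 5. (Universality of the nearest-centre rule)** *For Gaussian classes, $e^*\to0$ if and only if the nearest-centre rule is consistent.*

*Proof.* Assume $e^*\to0$, and take regions $A$ as in (b).

Call $i$ good if $P_i(A_i^c)\le\sqrt\eta$. At most $\sqrt\eta K$ classes are not good. For good $i\ne j$, Cauchy–Schwarz gives
$$e^{-|\mu_i-\mu_j|^2/8}=\int\sqrt{f_if_j}\le\eta+2\eta^{1/4}.$$
So good centres are more than $2r$ apart, for some $r\to\infty$. Each other centre lies within $r$ of at most one good centre. Hence the set $J$ of classes $i$ with $r_{ij}:=|\mu_i-\mu_j|>r$ for all $j\ne i$ has size $K-o(K)$.

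Let $F_i=\max_{j\ne i}\log(f_j/f_i)$, a maximum of affine functions. The nearest-centre rule errs on $Y_i$ only if $F_i(Y_i)\ge0$. Suppose that its error is at least $3\alpha>0$ along a subsequence. If $F_i>M$, then $q_i<e^{-M}$. By (1), there is a constant $M>0$ such that eventually
$$\sum_{i\in J}P_i(0\le F_i\le M)\ge\alpha K .$$

Let $S_{ij}(y)$ be the part of $\{F_i=y\}$ on which $j$ is the smallest maximising index. It lies in a hyperplane. Let $\sigma_{ij}(y)=r_{ij}^{-1}\int_{S_{ij}(y)}f_i$, with respect to surface measure. By Fubini's theorem, $P_i(0\le F_i\le M)=\int_0^M\sum_j\sigma_{ij}(y)\,dy$. Choose $y\in[0,M]$ with
$$\sum_{i\in J}\sum_{j\ne i}\sigma_{ij}(y)\ge\alpha K/M .$$

Put $W=6M/\alpha$, and define the prisms
$$\Pi_{ij}=\{x+t(\mu_j-\mu_i)/r_{ij}^2:\ x\in S_{ij}(y),\ 0<t\le W\}.$$
For fixed $i$ they are disjoint. Indeed, $x$ is the projection of the displayed point onto the convex set $\{F_i\le y\}$, and $x$ determines $j$.

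At the displayed point, $\log(f_j/f_i)=y+t$. Since $\langle x-\mu_i,\mu_j-\mu_i\rangle=y+r_{ij}^2/2$, the value of $\sqrt{f_if_j}$ there is
$$f_i(x)\exp\Big(\frac y2-\frac{ty+t^2/2}{r_{ij}^2}\Big)\ge\frac{f_i(x)}2$$
for large $r$. Therefore
$$\sum_{i\in J}\sum_{j\ne i}\int_{\Pi_{ij}}\sqrt{f_if_j}\ge\frac W2\cdot\frac{\alpha K}M=3K .$$

Use Lemma 1 with $z=\sqrt\eta$. On $\Pi_{ij}$ we have $q_j\ge q_i$. So if $i$ is regular and $Y_i\in\Pi_{ij}$, then $Y_i\in A_i\cap A_j$. By disjointness, the parts of the prisms outside $A_i\cap A_j$ contribute at most $e^{(M+W)/2}EN_0=o(K)$. Hence $\sum_{i,j}B_{ij}(A)\ge3K-o(K)$, contradicting $\|B(A)\|\le1+\eta$.

The converse is immediate. □

### 7.2 Is maximum likelihood consistent whenever some rule is?

It is not. We arrange the classes in layers around a circle. Most layers are well separated internally, but along a short arc their centres collapse and spread out again. An assignment that moves every observation one layer forward fits the noise better where the centres spread, and worse where they collapse. By giving the two stages different shapes, we make the gain exceed the loss.

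**Theorem 6. (Failure of maximum likelihood)** *There are Gaussian families with $K\to\infty$ and $d=O(\log K)$ for which the error of the nearest-centre rule tends to $0$ and the error of ML tends to $1$.*

*Proof.* Fix $\varepsilon\in(0,1)$. We construct families, indexed by integers $R\to\infty$, for which the two errors are at most $\varepsilon+o(1)$ and at least $1-o(1)$. Letting $\varepsilon\to0$ slowly then gives the theorem. Implicit constants may depend on $\varepsilon$.

*Step 1: a loop of constellations.* Let $G=\{g\in\{\pm1\}^3:g_1g_2g_3=1\}$ act on $\mathbb R^3$ by coordinatewise multiplication. Fix a smooth map $(\rho,w):\mathbb R/\mathbb Z\to[0,1]^2$ that runs once along the sides
$$(0,1)\to(1,1)\to(1,0)\to(0,0)\to(0,1),$$
resting at $(1,1)$ on an arc $\mathcal I$ of length $1-\varepsilon$. With $Z\sim N(0,I_3)$, put
$$a(t)=R\rho(t)\,(1,1,w(t)),\qquad F(t,t')=E\max_{g\in G}\langle a(t)+Z,\,ga(t')\rangle-\tfrac12|a(t')|^2 .$$

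We first check that $\partial_{t'}F$ is $O(R^3)$-Lipschitz in $(t,t')$. The first term of $F$ equals $R\rho(t')J(a(t),w(t'))$, where, for $y=a+Z$,
$$J(a,w)=E\max\{|y_1+y_2|+wy_3,\ |y_1-y_2|-wy_3\}.$$
The variable $U=|y_1+y_2|-|y_1-y_2|$ is independent of $y_3$ and has density at most one. Thus $\partial_wJ=E[y_3\,\mathrm{sign}(U+2wy_3)]$. For $|a|=O(R)$, this is $O(R)$, and it is $O(R^2)$-Lipschitz in $w$. Differentiating the Gaussian density shows that it is $O(R)$-Lipschitz in $a$. Also, $J=O(R)$, and $J$ is $O(1)$-Lipschitz in $a$. The claim follows.

*Step 2: the gain around the loop.* Let $v(t)=\partial_{t'}F(t,t')|_{t'=t}$ and $V=\int_0^1v(t)\,dt$. We compute the limit of $V$ side by side. Let $N_1,\dots,N_4$ be independent standard normals.

On the first side, $a=x\mathbf 1$ with $x$ increasing from $0$ to $R$. The three variables $\langle Z,g-\mathbf 1\rangle$, $g\ne\mathbf 1$, have variances $8$ and covariances $4$. They are therefore distributed as $2(N_k-N_1)$, $k=2,3,4$. With $N^*=\max_{k\le4}N_k$, the contribution is
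$$\int_0^R\big(J(x\mathbf 1,1)-3x\big)dx=\int_0^RE\big(2(N^*-N_1)-4x\big)_+dx\longrightarrow\tfrac12E(N^*-N_1)^2 .$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Integration by parts gives $E[N_1N^*]=1/4$ and $E(N^*)^2=1+12\int\varphi^3\Phi=1+\sqrt3/\pi$. So the limit is $3/4+\sqrt3/(2\pi)$.

On the second side, $|a-ga|\ge2R$ for $g\ne\mathbf 1$. Hence $g=\mathbf 1$ is the maximiser except with probability at most $3e^{-R^2/2}$. The contribution $-\int_0^1R\,(\partial_wJ-Rw)\,dw$, with $\partial_wJ$ evaluated at $a=R(1,1,w)$, thus tends to zero.

The third side contributes $-\int_0^R2(E|x+N_1|-x)\,dx\to-1$. The fourth contributes nothing, since $a=0$ there. Altogether,
$$V\longrightarrow\frac{\sqrt3}{2\pi}-\frac14>0 .$$

*Step 3: the centres.* Let $T=R^4$, $\Lambda^2=VT/(4\pi^2)$ and $m=\lceil e^R\rceil$. For each *layer* $t\in\{0,1/T,\dots,(T-1)/T\}$ and each *word* $(g^1,\dots,g^m)\in G^m$, take the centre
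$$\big(g^1a(t),\dots,g^ma(t),\ \sqrt m\,\Lambda\cos2\pi t,\ \sqrt m\,\Lambda\sin2\pi t\big).$$
Thus $K=T4^m$ and $d=3m+2$.

Define the score of a centre $\mu$ for an observation $Y$ as $(\langle Y,\mu\rangle-|\mu|^2/2)/m-\Lambda^2/2$. The nearest-centre rule maximises each score, and ML maximises their sum over permutations. For $Y$ from layer $t$, let $S(Y,t')$ be its best score in layer $t'$. Its mean is
$$\tilde F(t,t')=F(t,t')-\Lambda^2\big(1-\cos2\pi(t'-t)\big).$$
The maximum splits over the $m$ independent blocks, so the variance is $O(R^4/m)$. Consequently,
$$E\max_{t'}|S(Y,t')-\tilde F(t,t')|=O(TR^2/\sqrt m).\tag{8}$$

*Step 4: the nearest-centre rule.* For $t\in\mathcal I$ we have $v(t)=0$. Since $1-\cos2\pi\tau\ge8\tau^2$ for $|\tau|\le1/2$, every other layer $t+\tau$ satisfies, for large $R$,
$$\tilde F(t,t+\tau)-\tilde F(t,t)\le-(8\Lambda^2-O(R^3))\tau^2\le-V/(\pi^2T).$$
By (8), the rule picks the right layer with probability $1-o(1)$. Within that layer, distinct letters give blocks at squared distance $8R^2$. So the best word is wrong with probability at most $3me^{-R^2}\to0$. The error is at most $\varepsilon+o(1)$.

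*Step 5: the best assignment of layers.* The function $\psi(t)=\int_0^t(v-V)$ is periodic. By Step 1, for $|\tau|\le1/2$,
$$\begin{aligned}\Psi(t,\tau)&:=\tilde F(t,t+\tau)-\tilde F(t,t)-\psi(t+\tau)+\psi(t)\\&=V\tau-\Lambda^2(1-\cos2\pi\tau)+O(R^3\tau^2).\end{aligned}$$
Write $\tau=j/T$. For $|j|\le5$, this equals $(V/T)(j-j^2/2+o(1))$. For $6\le|j|\le T/2$, it is at most $(V/T)(|j|-(2/\pi^2-o(1))j^2)<0$. So, for large $R$ and every $t$, the value at $j=1$ exceeds all the others by at least $V/(4T)$.

Under any permutation, the terms $\psi$ cancel in the total. Let $\bar F=\frac1T\sum_t\tilde F(t,t+1/T)$, and let $p$ be the expected fraction of observations that ML does *not* move exactly one layer forward. By (8), the expected average score of ML is at most
$$\bar F-\frac{pV}{4T}+O(TR^2/\sqrt m).\tag{9}$$

*Step 6: the forward shift is nearly attainable.* For each observation of layer $t$, find its best word in layer $t+1/T$, breaking ties uniformly and independently. Let $k=\lceil\sqrt m\rceil$. The number of observations of layer $t$ whose best word has a given prefix of length $m-k$ is a sum of independent indicators. By symmetry under $G^m$ its mean is $4^k$, so its variance is at most $4^k$.

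Exactly $4^k$ words have that prefix. Hence there is a bijection from the observations of layer $t$ to the centres of layer $t+1/T$ that gives the best prefix to all but an expected fraction $2^{-k}$ of them.

Changing one letter lowers the score by at most $O(R/m)$ times the norm of the corresponding observed block. That norm has second moment $O(R^2)$. By Cauchy–Schwarz, the expected average loss is $O(R^2k/m+R^22^{-k/2})=O(R^2/\sqrt m)$.

The expected average score of ML is therefore at least $\bar F-O(R^2/\sqrt m)$. Comparing with (9) gives $p=O(T^2R^2/\sqrt m)\to0$. Every observation moved to another layer is mislabelled, so the error of ML tends to one. □

## 8 Remarks on the problem-solving and open challenges

### 8.1 Which matching procedure should be used?

By Theorems 2 and 4, for every $\varepsilon\in(0,1)$ there is $c>0$ such that CLA with $z=(\varepsilon/40)^{24}$ has error at most $\varepsilon$ on every family with $e^*<c$. Neither $z$ nor $c$ depends on $K$ or on the distributions. By Theorem 6, ML has no guarantee of this kind, although Corollary 1 covers it when the log-losses are uniformly integrable. The counterexample is asymptotic, and we make no claim on the size of the effect for moderate $K$.

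### 8.2 How fast does the error decrease?

We have not optimised the exponents, and the constant $c(\eta)$ is very small. Some loss is inherent in the spectral criterion, since for exponential weights the optimal error at distance $\varepsilon$ from the threshold is $\exp(-\Theta(\varepsilon^{-1/2}))$ [7]. It remains open whether the error of a tuned CLA is bounded by a fixed power of $e^*$. Our results also do not address when a positive fraction of the labels can be recovered.

## 9 Summary

We have studied the matching of $K$ observations to $K$ arbitrary known distributions, with three main results. (i) Consistency is possible exactly when the truncated Bhattacharyya affinities vanish and their matrix has norm at most $1+o(1)$. (ii) A linear assignment on clipped log-probabilities attains it whenever it is possible. (iii) For Gaussian classes the nearest-centre rule also does so, whereas maximum likelihood can mislabel almost every observation.
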